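# Private and Byzantine-Resilient SGD over Confidential Channels: How Small Can the Batch Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guerraoui et al. (PODC 2021) showed that, under differential privacy (DP), the usual certificate of $(\alpha,f)$-Byzantine resilience requires batches of order $\sqrt d$ for a model with $d$ parameters. Their gradients travel unencrypted. We determine how far this requirement can be lowered when the $f$ Byzantine workers know the true gradient but cannot read the current messages of the others. For $n$ workers, $3\le f\le cn$ and privacy budget $\epsilon$, the optimal batch size is
$$\tilde\Theta\left(\frac1\epsilon\left(1+\frac{(f^3d)^{1/4}}{n}\right)\right).$$
The upper bound keeps the Gaussian mechanism and changes only the aggregation rule. The lower bound applies to every rule with polynomially bounded second moment. Once $f$ is logarithmically large, it also applies to every private local randomizer. Translation-equivariant rules, which include the classical ones, cannot reach this threshold: they need $\sqrt{fd}$ in place of $(f^3d)^{1/4}$.

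## 1 Introduction

Large models are often trained by many workers, each of which repeatedly sends a stochastic gradient to a parameter server. The server combines these vectors and takes a descent step. This form of Stochastic Gradient Descent (SGD) keeps the raw data at the workers, but it leaves two weaknesses.

**Byzantine Gradients.** A single faulty worker can move an average anywhere. The server therefore uses a robust gradient aggregation rule (GAR), such as *Krum*, *Median* or *MDA*. The classical requirement on a GAR is $(\alpha,f)$-Byzantine resilience [2]: under attack, its expected output must still correlate with the true gradient, and its moments must stay bounded.

**Data Privacy.** Gradients reveal information about the samples behind them. To protect these samples from a curious server, each worker adds noise calibrated for $(\epsilon,\delta)$-DP. The norm of this noise is proportional to $\sqrt d/b$, where $b$ is the batch size.

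**Problem Statement.** Guerraoui et al. [1] studied the two defenses together. For seven GARs, they showed that a standard sufficient condition for resilience, the variance-to-norm (VN) ratio condition, fails unless $b$ grows like $\sqrt d$. Their analysis leaves open what other GARs and other privacy mechanisms can achieve. Their model also has no encryption [1, Remark 1], so attackers may adapt to the honest workers' noise.

Encrypting each worker's link gives no protection against the server, which decrypts everything. It does hide the privacy noise from the attackers. We ask what batch size is then necessary and sufficient.

**Contributions.** We first prove a lower bound on resilience itself, without reference to the VN ratio. It uses only attackers who cannot read honest messages, so it also holds in the model of [1].

**Theorem (Informal).** *With Gaussian noise and $f\ge3$, every resilient GAR needs $b\epsilon\in\tilde\Omega\big((f^3d)^{1/4}/n\big)$. If $f$ is at least logarithmic, the same holds for every DP randomizer.*

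We then construct a GAR that matches this bound. It uses no trusted data and no memory of earlier steps.

**Theorem (Informal).** *Over confidential channels, with Gaussian noise and $f\le cn$, some GAR is resilient at a batch size with $b\epsilon\in\tilde O\big(1+(f^3d)^{1/4}/n\big)$.*

The best earlier sufficient condition we know follows from the guarantee of *SMEA* [3] and has $\sqrt{fd}/n$ as its leading term. We improve this term by a factor $(d/f)^{1/4}$, up to logarithms. We also show that neither *SMEA* nor any GAR studied in [1] can make this improvement, even over confidential channels.

## 2 Background

### 2.1 The Distributed SGD Model

As in [1], we study one step of SGD on a cost function $Q$ at a point $w\in\mathbb R^d$. An *instance* is the distribution of the per-sample gradient $\nabla Q(w,x)$. It may be any distribution on the ball of radius $G$, and its mean is $\mu=\nabla Q(w)$. Every such distribution arises from the loss $Q(w,x)=\langle w,x\rangle$.

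Each honest worker $i$ draws $b$ independent samples and sends a message $o_i$. The server computes $R=F(o_1,\dots,o_n)$ and moves along $-R$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 2.2 Byzantine SGD

An attack consists of a set of at most $f$ workers and the messages they send. We call it **blind** if it is independent of the honest workers' current batches and noise. A blind attack may depend on the instance, on $\mu$, on the protocol and on all earlier steps, and the attackers may collude. By conditioning, every blind attack is a mixture of deterministic ones.

**Remark 1.** Attacks are blind if the links to the server are confidential and the server discloses no message before the step ends.

**Resilience.** A protocol is *$(\alpha,f)$-resilient above level $\gamma$, with moment bound $M\ge1$*, if for every instance and every blind attack:

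- **(R1)** $\langle \mathbb ER,\mu\rangle\ge(1-\sin\alpha)|\mu|^2$ whenever $|\mu|\ge\gamma G$;
- **(R2)** $\mathbb E|R|^2\le MG^2$.

Here $0\le\alpha<\pi/2$. Condition (R1) is the first condition of [1, 2], required away from stationary points. The obstruction in [1] applies even when $\gamma=1$. Condition (R2) quantifies their bound on the second moment. Our GAR also meets their bounds on the third and fourth moments.

### 2.3 Differential Privacy

A randomizer $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\xi)\in E]\le e^\epsilon\Pr[\mathcal M(\xi')\in E]+\delta$$
for all events $E$ and all batches $\xi,\xi'$ that differ in one sample. We take $\epsilon,\delta\in(0,1)$. Workers may use different randomizers with arbitrary message spaces, but their coins are independent.

**The Gaussian Mechanism.** In [1], each worker sends its batch mean plus noise $\mathcal N(0,s^2I_d)$, where
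$$s=\frac{Gb_0}{b},\qquad b_0=\frac{2\sqrt{2\log(1.25/\delta)}}{\epsilon}.$$
Throughout, we assume $b\ge b_0$, so the noise in a single coordinate has standard deviation at most $G$. We write
$$r=b/b_0=G/s.$$
Then $1\le r\le b$ and $b\epsilon\ge1$.

## 3 Limits of Byzantine Resilience under DP (General Setting)

A GAR is *translation-equivariant* if adding a common vector to its inputs adds that vector to its output. The seven GARs in [1] have this property, as do *SMEA* and the geometric median.

**Proposition 1.** *Suppose the workers use the Gaussian mechanism, and $F$ is translation-equivariant and satisfies (R2) for some $M$. If $r\le\sqrt{fd}/n$, then some blind attack on an instance with $|\mu|=G$ gives $\langle\mathbb ER,\mu\rangle\le0$.*

The proof is in Appendix A. A better GAR must therefore use the position of the origin. The next theorem limits what any GAR can gain.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds. Consider an $(\epsilon,\delta)$-DP protocol that is $(\alpha,f)$-resilient above level $1/5$, with moment bound $M$. Let*
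$$L=\log\frac{eMndb}{1-\sin\alpha},$$
*and assume $d\ge CL$ and $\delta\le e^{-CL}$.*

*(a) If $f\ge CL$, then for arbitrary randomizers,*
$$b\epsilon\ge c\,\frac{(f^3d)^{1/4}}{nL^{1/4}}.$$

*(b) If $f\ge3$ and the workers use the Gaussian mechanism, the same bound holds with $L^{3/4}$ in place of $L^{1/4}$.*

**Sketch of proof.** Take $G=1$. Fix the messages of about $f/3$ workers, and let $\psi$ be the expected output on an instance with mean $\nu$. The remaining attackers can disguise a nearby instance, whose mean is shifted by $\tau\approx f/(nb\epsilon)$ in any chosen direction, as this one. Resilience therefore forces a margin, $\langle\psi,\nu\rangle\gtrsim\tau|\psi|$. When $f$ is too small for this disguise, a differential inequality gives a margin using only two further attackers.

On the other hand, a fingerprinting argument shows that honest private messages from some $f/3$ workers make $\psi$ long:
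$$\mathbb E|\psi|\gtrsim\frac{\sqrt{fd/L}}{nb\epsilon}\,\mathbb E\langle\psi,\nu\rangle .$$
Comparing the two inequalities gives the result. Appendix A has the full proof.

The bound depends only logarithmically on $M$. Thus a polynomial increase in variance cannot improve its exponents. Table 1 compares the thresholds.

**Table 1.** Order of $r=b/b_0$ for $f\le cn$, omitting logarithms.

| Rules | Attacks | Order of $r$ | Status |
|---|---|---|---|
| *MDA*, certified by the VN ratio [1] | any | $f\sqrt d/n$ | necessary |
| *SMEA* [3] | any | $1+\sqrt{fd}/n$ | sufficient |
| Translation-equivariant (Proposition 1) | blind | $\sqrt{fd}/n$ | necessary |
| All (Theorem 1) | blind | $(f^3d)^{1/4}/n$ | necessary |
| *CrossCheck* (Theorem 2) | blind | $1+(f^3d)^{1/4}/n$ | sufficient |

## 4 Attaining the Bound: The Case of Confidential Channels

Our GAR, *CrossCheck*, weights the messages of one group of workers by their inner products with the messages of another. Weights may be negative, so a message that points firmly against the gradient is reversed on average.

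We describe the rule in units where $s=1$, so that $G=r$. Let $p=\lfloor n/3\rfloor$, and fix three disjoint groups of $p$ workers: *candidates*, *auditors* and *validators*. For a set $S$ of workers, let $O_S$ be the matrix whose rows are their messages, and let $\bar o_S$ be their average. Set
$$\Gamma=200(\sqrt d+r\sqrt n),\qquad \Delta=200(\sqrt d+r^2\sqrt n),\qquad\theta=\frac{\gamma^2r^2p}{48f}.$$
All ties are broken lexicographically.

1. **Audit.** Find a set $U$ of $p-f$ candidates and a set $A$ of $p-f$ auditors such that $\|O_U\|\le\Gamma$ and $\|O_UO_A^\top\|\le\Delta\sqrt p$. If there are none, output $0$.

2. **Validate.** Define the seminorm
$$\|x\|_U=\max_{I\subseteq U,\ |I|=f}\Big(\sum_{j\in I}\langle o_j,x\rangle^2\Big)^{1/2}.$$
Choose a set $V$ of $p-f$ validators that minimizes
$$\operatorname{res}(V)=\max_{D\subseteq V,\ |D|\le f}\Big\|\sum_{k\in D}(o_k-\bar o_V)\Big\|_U .$$

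3. **Reweight.** Output
$$R=\frac4p\sum_{j\in U}\Big(1+\frac{\langle o_j,\bar o_V\rangle}{\theta}\Big)o_j .$$

**Theorem 2.** *For every $\gamma\in(0,1]$ there are $c_\gamma,C_\gamma>0$ such that the following holds. Suppose the workers use the Gaussian mechanism, $1\le f\le c_\gamma n$, and*
$$r\ge C_\gamma\left(1+\frac{(f^3d)^{1/4}}{n}\sqrt{\log\frac{en}{f}}\right).$$
*Then, for every instance and every blind attack, the output of CrossCheck satisfies*
$$\langle\mathbb ER,\mu\rangle\ge|\mu|^2-\tfrac12\gamma^2G^2,\qquad(\mathbb E|R|^4)^{1/4}\le C_\gamma(s\sqrt d+G).$$
*In particular, the protocol is $(\pi/6,f)$-resilient above level $\gamma$, with $M=O_\gamma(d)$.*

**Sketch of proof.** Let $t_j=\langle o_j,\mu\rangle$. The honest validators are independent of all candidates, including the Byzantine ones. Their noise therefore averages out, and the expected weight of candidate $j$ is $1+(t_j+\bar e_j)/\theta$, where $\bar e_j$ is the bias caused by the choice of $V$.

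The contribution of $j$ to $\langle\mathbb ER,\mu\rangle$ is proportional to $t_j(1+(t_j+\bar e_j)/\theta)$. This quadratic is at least $-(\theta+\bar e_j)^2/(4\theta)$, whatever $j$ sends. Steps 1 and 2 keep the $f$ largest biases at about $\sqrt{fd}/n$ in root mean square. With $\theta$ of that order, the attackers subtract about $(f/n)\sqrt{fd}/n$ from a signal of order $r^2$. Appendix B has the full proof.

When $|\mu|\ge\gamma G$, an honest message $o$ satisfies $\mathbb E|o|^2\ge ds^2+\gamma^2G^2$. Hence $\mathbb E|R|^k=O_\gamma(\mathbb E|o|^k)$ for $k=2,3,4$. This is the moment condition of [1], with constants independent of $n$, $f$ and $d$.

Together, the two theorems give the threshold in the abstract, for polynomial $M$ and a sufficiently small inverse-polynomial $\delta$. In terms of the Byzantine fraction, and within the range $3\le f\le cn$, the optimum is
$$\frac fn=\tilde\Theta\Big(\big(nb^4\epsilon^4/d\big)^{1/3}\Big).$$
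For comparison, the VN ratio of *MDA* allows only $f/n=O(b/\sqrt d)$ at a fixed privacy budget [1].

## 5 Related Work

After [1], the same authors relaxed the VN condition [4]. Allouah et al. [3] introduced *SMEA*, whose squared distance from the honest average is $O(f/n)$ times the top eigenvalue of the honest empirical covariance. Here that eigenvalue has expectation $O(s^2(1+d/n)+G^2/b)$, which gives the entry in Table 1. They also bound the error of entire training runs, using momentum as in [5]. Recent work treats user-level privacy [6] and univariate estimation from contaminated batches [7]. Those error bounds do not determine when the expected output of a single step points in the right direction.

The closest work is by Canonne et al. [8], who separate oblivious from adaptive contamination in Gaussian mean *testing*. Their tester also uses inner products between samples, and it splits the sample to preserve independence. Our threshold corresponds to one term of their bound, the one that already arises under Huber contamination. Their other terms do not appear here. For $f\ll n^{2/3}$ and large $d$, *CrossCheck* is resilient below the signal level $d^{1/4}/\sqrt n$ needed to detect a nonzero gradient even without attackers. Thus testing lower bounds do not transfer to resilience.

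We use several known ideas. Weighting gradients by their agreement with a reference appears in FLTrust [9] and ByGARS [10], where the server holds trusted data. Step 2 applies the resilience criterion of Steinhardt et al. [11] in a data-dependent seminorm. The analysis of Step 1 is a small-ball argument in the spirit of [12]. Our lower bound combines fingerprinting [13, 14] with the observation of Cheu et al. [15] that corrupted users of a private protocol can imitate a change of distribution.

## 6 Concluding Remarks

Over confidential channels, the batch size needed for DP and $(\alpha,f)$-Byzantine resilience grows like $(f^3d)^{1/4}/n$. Gaussian noise attains this rate, and for logarithmically large $f$ no other local randomizer improves it beyond logarithms.

Several questions remain. The bounds differ by logarithmic factors, and Theorem 1 does not cover $f\le2$. *CrossCheck* searches over subsets, as *MDA* does, and its constants are large. We make no claim about its practical performance. Finally, the lower bound concerns one step with independent coins, so it does not constrain protocols that share randomness or accumulate messages over time.

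## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Proposition 1

Let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,s^2I_d)$ vectors with average $\bar Z$. Equivariance gives $F(Z)=\bar Z+F(Z-\bar Z)$, and $Z-\bar Z$ is independent of $\bar Z$. Hence
$$\sum_i\mathbb E\langle F(Z),Z_i\rangle=n\,\mathbb E|\bar Z|^2=s^2d.$$
Some set $I$ of $f$ workers contributes at least $fs^2d/n$ to this sum. Let $\beta(z)=\mathbb E[F(Z)\mid Z_i=z_i,\ i\in I]$. Since $\mathbb E|\sum_{i\in I}Z_i|^2=fs^2d$, Cauchy–Schwarz gives a $z$ with $|\beta(z)|\ge s\sqrt{fd}/n\ge G$.

Let every sample gradient equal $\mu=-G\beta(z)/|\beta(z)|$, and let each $i\in I$ send $\mu+z_i$. This attack is blind, and $\mathbb ER=\mu+\beta(z)$. Therefore $\langle\mathbb ER,\mu\rangle=G^2-G|\beta(z)|\le0$. ∎

### A.2 Proof of Theorem 1

Scale so that $G=1$. Put $a=1-\sin\alpha$ and $k=\lceil f/3\rceil$. For $f\ge3$ we have $k\le f/2$ and $k\le f-2$.

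Every error term below is a fixed polynomial in $M,n,d,b$ times a fixed power of $\delta$, $e^{-d}$, $e^{-f}$ (in case (a)), or a Gaussian tail at $C\sqrt L$. We take the constants large enough that each is at most $a/(1000n)$, and call such terms *negligible*.

Let $\kappa=1/(2\sqrt d)$. For $\nu\in[-\kappa,\kappa]^d$, let $P_\nu$ be the product distribution on $\{\pm\kappa\}^d$ with mean $\nu$. Call $\nu$ *good* if $|\nu|\ge1/4$.

For a set $I$ of $k$ workers, let $\psi(\nu,y)$ be the expected output when those workers send $y$ and all others are honest on $P_\nu$. This is a blind attack. So $|\psi|\le\sqrt M$ always, and $\langle\psi,\nu\rangle\ge a/16$ for good $\nu$.

**Lemma 1 (Margin).** *For every $I$, every $y$ and every good $\nu$,*
$$\tau|\psi(\nu,y)|\le2\langle\psi(\nu,y),\nu\rangle,$$
*where $\tau=f/(32nb\epsilon)$ in case (a) and $\tau=c/(nb\epsilon)$ in case (b).*

In both cases, write $v=\psi/|\psi|$.

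**Proof in case (a).** Let $\eta=f/(4n)$, so that $\tau=\eta/(8b\epsilon)\le1/32$. Consider the instance $P'$ that replaces a sample from $P_\nu$ by $-v$ with probability $\tau$. Its mean $\mu=(1-\tau)\nu-\tau v$ has norm at least $1/5$.

Let $\Pi_i$ and $\Pi_i'$ be the laws of worker $i$'s honest message under $P_\nu$ and $P'$. The number $J$ of replaced samples is binomial and independent of the original batch, and
$$\mathbb Ee^{\epsilon J}\le e^{2b\tau\epsilon}\le\frac1{1-\eta}.$$
Changing $J$ samples changes probabilities by at most a factor $e^{\epsilon J}$ plus an additive $Je^{\epsilon J}\delta$. Hence, for every event $E$,
$$(1-\eta)\Pi_i'(E)\le\Pi_i(E)+b\delta .$$
Let $W_i$ be the positive part of $\Pi_i-(1-\eta)\Pi_i'$, normalized to a probability measure. Its mass before normalization is at least $\eta$. It follows that $(1-\eta)\Pi_i'+\eta W_i$ is within total variation distance $b\delta$ of $\Pi_i$.

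Attack the instance $P'$ as follows. The workers in $I$ send $y$. Each other worker $i$ is corrupted independently with probability $\eta$, and then sends a sample from $W_i$. Condition on at most $f/2$ such corruptions. By Chernoff's bound, the excluded event has probability at most $e^{-f/12}$.

This is a blind attack with at most $f$ attackers. Its messages are within total variation distance $\beta=nb\delta+e^{-f/12}$ of those that define $\psi$. Condition (R2) holds in both experiments. By coupling and Cauchy–Schwarz, their expected outputs differ by at most $2\sqrt{M\beta}$. Condition (R1) for $P'$ now gives
$$0\le(1-\tau)\langle\psi,\nu\rangle-\tau|\psi|+2\sqrt{M\beta}.$$
The last term is negligible, and so it is at most $\langle\psi,\nu\rangle$. ∎

**Proof in case (b).** For $t\in[-1/20,0]$, translate $P_\nu$ by $tv$. The result is an instance whose mean $\mu_t=\nu+tv$ has norm at least $1/5$. Let $m(t)$ be the expected output on this instance when $I$ sends $y$. Then $m(0)=\psi$, and
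$$u(t):=\langle m(t),\mu_t\rangle\ge a/25.$$

For $i\notin I$, let $\xi_i$ be the component of worker $i$'s noise along $v$, divided by $s$. By (R2), we may differentiate the Gaussian density under the integral:
$$m'=\frac1s\sum_{i\notin I}\mathbb E[R\xi_i],\qquad m''=\frac1{s^2}\sum_{i,j\notin I}\mathbb E\big[R(\xi_i\xi_j-\mathbf 1_{i=j})\big].$$

Let $\Phi_{ij}$ be the conditional expectation of $\langle R,\mu_t\rangle$ given the batches and noise of workers $i$ and $j$. Fixing their messages as well as $y$ is a blind attack by at most $k+2\le f$ workers. Thus $\Phi_{ij}\ge0$. Also $\mathbb E\Phi_{ij}=u$ and $\mathbb E\Phi_{ij}^2\le M$.

Split according to whether $\max(|\xi_i|,|\xi_j|)\le C\sqrt L$. Use positivity of $\Phi_{ij}$ on this event and Cauchy–Schwarz on its complement, whose contribution is negligible. We obtain
$$|\langle m',\mu_t\rangle|\le\lambda u,\qquad|\langle m'',\mu_t\rangle|\le\lambda^2u,\qquad\lambda=Cn\sqrt L/s.$$
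Since $s\le1$, we may assume $\lambda\ge7$.

Define $e=\langle m',\mu_t\rangle$ and $g=\langle m,v\rangle-e$. Direct differentiation gives
$$u'=g+2e,\qquad g'=-\langle m'',\mu_t\rangle.$$
So $z=g/u$ is continuously differentiable on $[-1/20,0]$ and satisfies
$$z'\le\lambda^2+2\lambda|z|-z^2.$$
In particular, $z'\le-z^2/2$ wherever $z\ge6\lambda$.

Suppose $z(0)>6\lambda$. As $t$ decreases from $0$, the quantity $1/z$ then decreases at rate at least $1/2$. It would reach zero within distance $1/(3\lambda)<1/20$, which is impossible. Hence $z(0)\le6\lambda$, and
$$|\psi|=g(0)+e(0)\le7\lambda\langle\psi,\nu\rangle.$$
Finally, $\delta\le e^{-L}$ implies $s\ge\sqrt L/(b\epsilon)$, so $\lambda\le Cnb\epsilon$. ∎

From now on, draw $\nu$ uniformly from $[-\kappa,\kappa]^d$ and let all workers be honest. Define
$$S_i=\sum_{x\in\text{batch }i}(x-\nu),\qquad T_i=\mathbb E[S_i\mid\nu,o_i],\qquad T_I=\sum_{i\in I}T_i.$$

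**Lemma 2.** *Let $\varrho=b\epsilon/\sqrt d$. For every $\nu$, every set $I$ of size $k$ and every $u>0$,*
$$\Pr\big[|T_I|>(2+u)\varrho\sqrt k\ \big|\ \nu\big]\le e^{-u^2/2}+4nb\delta\sqrt d .$$

**Proof.** Fix $\nu$, a worker with message $o$, and one of its samples $x$. Put $q(o)=\mathbb E[x-\nu\mid o]$. Let $v(o)=q(o)/|q(o)|$ if $|q(o)|>\epsilon/\sqrt d$, and $v(o)=0$ otherwise. Let $o'$ be the message computed with $x$ replaced by an independent copy.

The variables $X=\langle v(o),x-\nu\rangle$ and $X'=\langle v(o'),x-\nu\rangle$ lie in $[-1,1]$. Since $o'$ is independent of $x$,
$$\mathbb EX'=0,\qquad\mathbb E|X'|\le\kappa\Pr[v(o)\ne0].$$
DP gives $\mathbb EX_+\le e^\epsilon\mathbb EX'_++\delta$ and $\mathbb EX_-\ge e^{-\epsilon}\mathbb EX'_--\delta$. Therefore
$$\mathbb EX\le2\epsilon\kappa\Pr[v(o)\neq0]+2\delta.$$
As $\mathbb EX=\mathbb E\big[|q|\mathbf 1_{v\ne0}\big]$, this says that $\mathbb E(|q|-\epsilon/\sqrt d)_+\le2\delta$. Summing over the batch gives $\mathbb E(|T_i|-\varrho)_+\le2b\delta$.

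The $T_i$ are independent and centered. Let $T_i'$ be the projection of $T_i$ onto the ball of radius $\varrho$, and let $T_i''=T_i-T_i'$.

The norm of $\sum_{i\in I}(T_i'-\mathbb ET_i')$ has mean at most $\varrho\sqrt k$. By the bounded-differences inequality, it exceeds $(1+u)\varrho\sqrt k$ with probability at most $e^{-u^2/2}$.

The norm of $\sum_{i\in I}(T_i''-\mathbb ET_i'')$ has mean at most $4kb\delta$. By Markov's inequality and $b\epsilon\ge1$, it exceeds $\varrho$ with probability at most $4nb\delta\sqrt d$. ∎

**Proof of the theorem.** We have $\mathbb E|\nu|^2=1/12$, so Hoeffding's inequality shows that $\nu$ is good except with probability $e^{-d/72}$. Consequently
$$\Lambda:=\mathbb E\langle R,\nu\rangle\ge a/20.$$

Let $\varphi(\nu)=\mathbb E[R\mid\nu]$. Differentiating the product measure in coordinate $l$ gives
$$(\kappa^2-\nu_l^2)\,\partial_l\varphi_l(\nu)=\sum_i\mathbb E[R_lS_{i,l}\mid\nu].$$
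Integrating by parts in $\nu_l$ and summing over $l$ yields the fingerprinting identity
$$2\Lambda=\sum_i\mathbb E\langle R,S_i\rangle=\sum_i\mathbb E\langle R,T_i\rangle.$$
The second equality holds because, given $\nu$, the output depends on batch $i$ only through $o_i$. Let $I$ index the $k$ largest terms. Then
$$\frac{2k\Lambda}{n}\le\mathbb E\langle R,T_I\rangle=\mathbb E\langle\psi(\nu,o_I),T_I\rangle .$$

Apply Lemma 2 with $u=C\sqrt L$. Since $|\psi||T_I|\le nb\sqrt M$ always, the exceptional event of that lemma and the event that $\nu$ is not good contribute negligibly, and in total at most $k\Lambda/n$. Thus
$$\frac{k\Lambda}{n}\le C\varrho\sqrt{kL}\;\mathbb E\big[|\psi|\mathbf 1_{\rm good}\big].$$
By Lemma 1, the last expectation is at most $(2/\tau)(\Lambda+\sqrt Me^{-d/72})\le4\Lambda/\tau$. Dividing by $\Lambda$ gives
$$\frac{b\epsilon}{\tau}\ge\frac cn\sqrt{\frac{fd}{L}}.$$

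In case (a), this reads $(b\epsilon)^2\ge cf^{3/2}\sqrt d/(n^2\sqrt L)$, as claimed. In case (b), it reads $(b\epsilon)^2\ge c\sqrt{fd}/(n^2\sqrt L)$. This proves (b) when $f<CL$, and larger $f$ is covered by (a). ∎

## Appendix B. Detailed Proof of Theorem 2

Take $s=1$ and $\ell=\log(en/f)$. We may assume the attack is deterministic. Choosing $c_\gamma$ small ensures $p\ge100f$.

An honest message is $o=h+z$, where $h$ is the batch mean and $z\sim\mathcal N(0,I_d)$. We have $|h|\le r$, and the covariance $\Sigma$ of $h$ has trace at most $r^2/b\le r$. For a fixed vector $x$, define
$$N(x)^2=\mathbb E\langle x,o\rangle^2=|x|^2+x^\top\Sigma x+\langle x,\mu\rangle^2.$$

**Lemma 3.**

*(i) If $|\lambda|\le1/(2N(x))$, then $\mathbb Ee^{\lambda\langle x,o-\mu\rangle}\le e^{\lambda^2N(x)^2}$.*

*(ii) If $|x|\le\Delta$, then $\Pr[|\langle x,o\rangle|\le2\Delta]\le C\sqrt{\Delta/N(x)}$.*

**Proof.** The variable $\langle x,o-\mu\rangle$ is a Gaussian plus $b$ independent centered terms, each bounded by $2r|x|/b\le2|x|$. Part (i) follows from $e^u\le1+u+u^2$ for $|u|\le1$.

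For (ii), write $N=N(x)$. We may assume $N\ge25\Delta$. If $x^\top\Sigma x\ge\Delta N$, condition on $z$ and apply the Berry–Esseen theorem to the $b$ bounded terms. Every interval of length $4\Delta$ then has probability at most $C\Delta/\sqrt{x^\top\Sigma x}\le C\sqrt{\Delta/N}$.

Otherwise, $\langle x,o\rangle$ has variance at most $2\Delta N$, so its mean has absolute value at least $0.9N$. Chebyshev's inequality bounds the probability by $8\Delta/N$. ∎

**Step 1: the audit usually succeeds.** Fix sets $U^*$ and $A^*$ of $p-f$ honest candidates and auditors. Write their message matrices as $O=H+Z$, separating batch means from noise. A standard Gaussian $p\times d$ matrix has expected norm at most $\sqrt p+\sqrt d$. Hence
$$\mathbb E\|O_{U^*}\|=\mathbb E\|O_{A^*}\|\le2(\sqrt d+r\sqrt n).$$
For a fixed matrix $K$ of rank at most $p$, projecting onto its row space gives $\mathbb E\|ZK^\top\|\le2\sqrt p\,\|K\|$. Apply this to the first two terms of
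$$O_{U^*}O_{A^*}^\top=Z_{U^*}O_{A^*}^\top+H_{U^*}Z_{A^*}^\top+H_{U^*}H_{A^*}^\top .$$
The third has norm at most $pr^2$, so
$$\mathbb E\|O_{U^*}O_{A^*}^\top\|\le7\sqrt p(\sqrt d+r^2\sqrt n).$$
By Markov's inequality, the audit succeeds with probability at least $1-9/200>0.95$.

**Step 2: the selected candidates have small second moments.** Let $N_U=\max_{|a|=1}N(O_U^\top a)$, with $N_U=0$ if the audit fails. We claim that
$$\Pr[N_U>u\Delta]\le(C/u)^{p/4}\qquad\text{for all }u>0. \tag{1}$$

Condition on the candidates' messages. Consider any set $U$ with $\|O_U\|\le\Gamma$ and $N_U>u\Delta$, and fix a maximizing vector $x=O_U^\top a$. Then $|x|\le\Gamma\le\Delta$.

If $(U,A)$ passes the audit, then $\sum_{l\in A}\langle x,o_l\rangle^2\le p\Delta^2$. So at least $p-2f-p/4\ge p/2$ honest auditors satisfy $|\langle x,o_l\rangle|\le2\Delta$. By independence and Lemma 3(ii), this has probability at most $2^p(C/\sqrt u)^{p/2}$. A union bound over at most $2^p$ sets $U$ proves (1).

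**Step 3: the validators' bias.** Let $\mathcal F$ be generated by the messages of the candidates and auditors. Condition on $\mathcal F$, and suppose the audit succeeds. Fix in advance a set $V^*$ of $p-f$ honest validators. Because the attack is blind, their messages are independent of $\mathcal F$. Put
$$\Xi=\max_{D\subseteq V^*,\ |D|\le f}\Big\|\sum_{k\in D}(o_k-\mu)\Big\|_U .$$

We have $\|x\|_U=\max_a\langle O_U^\top a,x\rangle$, where $a$ ranges over unit vectors with at most $f$ nonzero entries. Up to a factor of $2$, this maximum is attained on a net of at most $(5en/f)^f$ such vectors. There are at most $(en/f)^f$ sets $D$. For each pair $(a,D)$, Lemma 3(i) gives
$$\Pr\Big[\sum_{k\in D}\langle O_U^\top a,o_k-\mu\rangle>u\ \Big|\ \mathcal F\Big]\le\exp\Big(\frac f4-\frac u{2N_U}\Big).$$
A union bound and integration yield $\mathbb E[\Xi^4\mid\mathcal F]^{1/4}\le CN_Uf\ell$.

The vector $f(\bar o_{V^*}-\mu)$ is an average of sums that appear in $\Xi$. Hence $\operatorname{res}(V)\le\operatorname{res}(V^*)\le2\Xi$. Each of $V$ and $V^*$ has at most $f$ elements outside $V\cap V^*$. Both averages are therefore within $2\Xi/(p-2f)$ of $\bar o_{V\cap V^*}$ in $\|\cdot\|_U$.

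Writing $\zeta=\bar o_V-\bar o_{V^*}$, we conclude that for an absolute constant $C_1\geq 1$,
$$\mathbb E\big[\|\zeta\|_U^4\mid\mathcal F\big]^{1/4}\le\frac{C_1N_Uf\ell}{n}=\frac{Y\theta\sqrt f}{2}. \tag{2}$$
Here $Y=\chi N_U/\Delta$, where
$$\chi=\frac{2C_1\Delta\sqrt f\,\ell}{n\theta}\le\frac C{\gamma^2}\left(\frac{f^{3/2}\sqrt d\,\ell}{n^2r^2}+\Big(\frac fn\Big)^{3/2}\ell\right).$$
Suitable $c_\gamma$ and $C_\gamma$ make $\chi$ smaller than any prescribed absolute constant. By (1), we can thus ensure $\chi\le1$ and $\Pr[Y>u]\le(2u)^{-p/4}$ for $u\ge1$. Since $p\ge100$,
$$\Pr[Y>1]\le0.05,\qquad\mathbb E\big[Y^2\mathbf 1_{Y>1}\big]\le1/p. \tag{3}$$

**Step 4: the inner product.** For $j\in U$, let $t_j=\langle o_j,\mu\rangle$ and $\bar e_j=\langle o_j,\mathbb E[\zeta\mid\mathcal F]\rangle$. Since $\mathbb E[\bar o_{V^*}\mid\mathcal F]=\mu$,
$$\mathbb E[\langle R,\mu\rangle\mid\mathcal F]=\frac4p\sum_{j\in U}q_j,\qquad q_j=t_j\Big(1+\frac{t_j+\bar e_j}\theta\Big).$$
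Minimizing over $t_j$ shows that every $j$ satisfies
$$q_j\ge-\frac{(\theta+\bar e_j)^2}{4\theta}\ge-\frac\theta2-\frac{\bar e_j^2}{2\theta}. \tag{4}$$
If $|\bar e_j|\le\theta/2$, we also have
$$q_j\ge t_j-\frac{|t_j|}2\ge\frac{|\mu|^2}2-\frac32\big|t_j-|\mu|^2\big|. \tag{5}$$
By (2) and Jensen's inequality, any $f$ of the numbers $\bar e_j^2$ sum to at most $Y^2\theta^2f/4$.

*Case $Y\le1$.* Fewer than $f$ indices have $|\bar e_j|>\theta/2$. Apply (4) to these indices and to the Byzantine ones. They number at most $2f$ and contribute at least $-2f\theta$ in total. Apply (5) to the remaining indices, which are honest and number at least $p-3f$.

*Case $Y>1$.* Here $\sum_j\bar e_j^2\le pY^2\theta^2/4$, so (4) gives $\sum_jq_j\ge-p\theta Y^2$.

With probability at least $0.9$, the audit succeeds and $Y\le1$. When the audit fails, $R=0$. Every honest candidate satisfies $\mathbb E\big|\langle o_j,\mu\rangle-|\mu|^2\big|\le|\mu|\sqrt{1+r}$. We sum this bound over all honest candidates, selected or not, and use (3):
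$$\frac p4\langle\mathbb ER,\mu\rangle\ge0.45(p-3f)|\mu|^2-\frac32p|\mu|\sqrt{1+r}-3f\theta .$$
Now use $p\ge100f$, the inequality $6|\mu|\sqrt{1+r}\le0.6|\mu|^2+15(1+r)$, and the definition of $\theta$:
$$\langle\mathbb ER,\mu\rangle\ge|\mu|^2-15(1+r)-\frac{\gamma^2r^2}4.$$
For $r\ge120/\gamma^2$, the right side is at least $|\mu|^2-\gamma^2r^2/2$. This is the first claim.

**Step 5: the moments.** When the audit succeeds,
$$|R|\le\frac{4\Gamma}p\Big(\sqrt p+\frac{|O_U\bar o_V|}\theta\Big),\qquad O_U\bar o_V=O_U\mu+O_U(\bar o_{V^*}-\mu)+O_U\zeta .$$
Given $\mathcal F$, each of the three vectors on the right has $L^4$ norm at most $CN_U$:

- The first satisfies $|O_U\mu|\le N_U$ by definition.
- Each coordinate of the second is an average of $p-f$ independent centered variables. By Lemma 3(i), it has $L^4$ norm at most $CN_U/\sqrt p$.
- The third satisfies $|O_U\zeta|\le\sqrt{p/f}\,\|\zeta\|_U$. The bound follows from (2) and $\ell\sqrt{f/n}\le C$.

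By (1), $(\mathbb EN_U^4)^{1/4}\le C\Delta$. Hence
$$(\mathbb E|R|^4)^{1/4}\le C(\sqrt d+r\sqrt n)\Big(\frac1{\sqrt n}+\frac\Delta{n\theta}\Big).$$
Since $\chi\le1$, we have $\Delta/(n\theta)\le1$. Moreover,
$$r\sqrt n\,\frac\Delta{n\theta}\le\frac C{\gamma^2}\cdot\frac{f(\sqrt d+r^2\sqrt n)}{n^{3/2}r}\le\frac C{\gamma^2}(\sqrt d+r).$$
Thus $(\mathbb E|R|^4)^{1/4}\le C_\gamma(\sqrt d+r)$. Restoring the scale $s$ completes the proof. ∎

## References

1. R. Guerraoui, N. Gupta, R. Pinot, S. Rouault, J. Stephan. Differential privacy and Byzantine resilience in SGD: Do they add up? PODC 2021.
2. P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS 2017.
3. Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML 2023.
4. R. Guerraoui, N. Gupta, R. Pinot, S. Rouault, J. Stephan. Combining differential privacy and Byzantine resilience in distributed SGD. arXiv:2110.03991.
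5. S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML 2021.
6. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898.
7. J. K. C. Ng, T. B. Berrett, Y. Yu. Federated differential privacy with batch contamination. arXiv:2611.23551.
8. C. Canonne, S. B. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. FOCS 2023.
9. X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS 2021.
10. J. Regatti, H. Chen, A. Gupta. ByGARS: Byzantine SGD with arbitrary number of attackers. Preprint, 2020.
11. J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS 2018.
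12. S. Mendelson. Learning without concentration. Journal of the ACM, 2015.
13. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
14. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
15. A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P 2021.
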